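# The Heavy-Ball Method with Markovian Noise and the Optimal Complexity of Consensus in Markov-Varying Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to an absolute constant, how many communication rounds are needed to reach consensus when the network follows a Markov chain. Let $\tau$ be the mixing time, let the nonzero spectrum of the mean Laplacian lie in $[\mu,L]$, and let every Laplacian be within $\delta$ of the mean. For $L,\delta\ge100\mu$ the answer is
$$\Theta\Big(\Big(\sqrt{L/\mu}+\frac{\tau\delta}{\mu}\Big)\log\frac1\varepsilon\Big).$$
Earlier upper bounds were quadratic in $\delta/\mu$. Ours is attained by the heavy-ball method with constant parameters and no batching. The lower bound holds for all protocols, even with unbounded messages and knowledge of future graphs. The upper bound follows from a general theorem on convex quadratic losses under Markovian noise. We also obtain matching bounds for smooth strongly convex decentralized optimization over these networks.

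## 1 Introduction

Momentum speeds up first-order methods, but it also stores the errors of the gradient oracle. In stochastic optimization, the amount of acceleration that survives therefore depends on the structure of the noise. The question is most delicate when the noise grows with the distance to the solution and is correlated in time.

Averaging over a randomly changing network has both features. One communication round gives a stochastic gradient of the quadratic form of the mean Laplacian. Its error is proportional to the current disagreement, and consecutive graphs are dependent. We ask what such randomness costs, and which method pays the least.

**Related work.** Write $\chi=L/\mu$. In decentralized optimization the optimal network factor is $\sqrt\chi$ for a fixed graph [18]. It is $\chi$ for an arbitrary sequence of graphs whose condition numbers are all at most $\chi$ [10, 11], even if only two edges change per round [14]. Acceleration is possible when a connected subgraph persists [15], or when the changes are small or rare [6].

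For Markov-varying networks, Metelev et al. [14] adapted the random batching of [2] and obtained $\tilde O(\tau(\sqrt\chi+\delta^2/\mu^2)\log\frac1\varepsilon)$ rounds. Solodkin et al. [19], whose paper is our starting point, study strongly convex minimization under the condition
$$\|\nabla F(x,z)-\nabla f(x)\|^2\le\sigma^2+\delta^2\|x-x^*\|^2.\tag{1}$$
They give the complexity
$$\tilde O\Big(\Big(\sqrt\chi+\frac{\tau\delta^2}{\mu^2}\Big)\log\frac1\varepsilon+\frac{\tau\sigma^2}{\mu^2\varepsilon}\Big)\tag{2}$$
and apply it to consensus. Neither paper gives a lower bound for Markov-varying networks.

For independent samples, accelerated methods for least squares and gossip [9, 7] have guarantees of order at least $\sqrt{\chi\tilde\kappa}$. The statistical condition number $\tilde\kappa$ can be as large as $\delta/\mu$ in our setting. The stochastic heavy-ball method with independent samples is studied for gossip in [12], and with large batches in [4, 5].

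**Our contributions.** Throughout, we set
$$T=\sqrt{L/\mu}+\tau\delta/\mu.$$

- For convex quadratic losses we replace $\tau\delta^2/\mu^2$ in (2) by $\tau\delta/\mu$ and remove the hidden logarithms (Theorem 1 and Corollary 1).
- We show that the worst-case complexity of consensus is $\Theta(T\log\frac1\varepsilon)$ (Theorem 2). For $L,\delta\ge100\mu$, the fixed-network rate can thus be guaranteed if and only if $\tau\delta=O(\sqrt{L\mu})$.
- For general smooth strongly convex local objectives with condition number $\kappa$, we show that the communication complexity is $\Theta(\sqrt\kappa\,T\log\frac1\varepsilon)$ in the standard first-order model (Theorem 3).

For example, join two cliques of size $m$ by a perfect matching that is present a fraction $1/m$ of the time. Then $\chi$ is of order $m^2$, while $\delta/\mu$ and $\tilde\kappa$ are of order $m$. Bound (2) gives $\tau m^2$, and $\sqrt{\chi\tilde\kappa}$ is of order $m^{3/2}$ for independent graphs. Our bound is $\tau m$.

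### 1.1 Technical Preliminaries

Let $(Z_k)_{k\ge0}$ be a Markov chain on a Polish space with kernel $\mathrm Q$, and let $\mathcal F_k=\sigma(Z_0,\dots,Z_k)$. We write $\mathbb E_z$ when $Z_0=z$. For a signed measure $\nu$, $\|\nu\|_{\rm TV}$ is the total mass of $|\nu|$.

For $A\succeq0$ put $\|x\|_A^2=x^\top Ax$. For a random vector $X$ put $[\![X]\!]_A=(\mathbb E\|X\|_A^2)^{1/2}$, and omit $A$ when $A=I$. The symbols $\lesssim$, $O$, $\Omega$, $\Theta$ hide absolute constants only.

The following is a matrix form of the Bhatia–Davis variance inequality [3].

**Lemma 1.** *Let $W$ be a random symmetric matrix with mean $H$, and suppose that $0\preceq W\preceq H+\delta I$ with $\delta>0$. Define*
$$P=\delta(H+\delta I)^{-1},\qquad M=HP.\tag{3}$$
*Then $\mathbb E\|(W-H)x\|_P^2\le\delta\|x\|_M^2$ for all $x$.*

*Proof.* Let $B=H+\delta I$. The matrix $B^{-1/2}WB^{-1/2}$ has spectrum in $[0,1]$, so it dominates its square. Hence $WB^{-1}W\preceq W$, and
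$$\mathbb E[(W-H)B^{-1}(W-H)]\preceq H-HB^{-1}H=M.$$
Multiply by $\delta$. $\square$

## 2 Problem and Assumptions

We first consider the problem
$$\min_{x\in\mathbb R^d}\big[f(x):=\mathbb E_{Z\sim\pi}F(x,Z)\big].$$
At time $k$ the method may evaluate $\nabla F(\cdot,Z_k)$ at one point.

**Assumption 1.** The losses are convex quadratics. That is, $\nabla F(x,z)=W(z)(x-x^*)+b(z)$, where $W(z)$ is symmetric positive semidefinite and $\mathbb E_\pi b=0$.

**Assumption 2.** The matrix $H=\mathbb E_\pi W$ satisfies $\mu I\preceq H\preceq LI$ with $\mu>0$.

The individual matrices $W(z)$ may be singular. Our mixing condition is that of [2, 14, 19], except that the law of $Z_0$ is arbitrary.

**Assumption 3.** The distribution $\pi$ is invariant for $\mathrm Q$, and there is an integer $\tau\ge1$ such that
$$\tfrac12\|\mathrm Q^k(z,\cdot)-\mathrm Q^k(z',\cdot)\|_{\rm TV}\le4^{-\lfloor k/\tau\rfloor}\quad\text{for all }k,z,z'.$$

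**Assumption 4.** For all $z$ we have $\|W(z)-H\|\le\delta$ and $\|b(z)\|\le\sigma$, where $\delta\ge\mu$.

For quadratic losses these two bounds are equivalent to (1), up to a factor $\sqrt2$ in $\sigma$ and $\delta$. Assumption 1 is thus the structure that we add to the setting of [19]. It holds automatically for consensus. We leave open whether Theorem 1 has an analogue for non-quadratic losses.

We use $P$ and $M$ from (3). They commute with $H$, and since $\delta\ge\mu$,
$$P\preceq I,\qquad\tfrac\mu2I\preceq M\preceq\delta I,\qquad M\preceq H.\tag{4}$$

## 3 Main results

We analyze Polyak's method [17], with the momentum tied to the stepsize as in [5].

> **Algorithm 1** (Markov Heavy Ball)
>
> **Parameters:** stepsize $\gamma\in(0,1/L]$; $\;a=\frac12\sqrt{\gamma\mu}$, $\;q=1-a$, $\;\beta=q^2$.
>
> **Initialization:** choose $x^{-1}$ and $x^0$.
>
> **For** $k=0,\dots,N-1$: $\quad x^{k+1}=x^k-\gamma\nabla F(x^k,Z_k)+\beta(x^k-x^{k-1})$.

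The analysis rests on two observations. First, the recursion converts noise measured in the norm of $P$ into error measured in the norm of $M$. Lemma 1 converts error back into noise, and its variance factor is $\delta$, whereas (1) alone gives $\delta^2/\mu$. Second, because of inertia, the last $\tau$ errors move the iterate by only a fraction $\gamma\tau^2\delta$ of its size. This controls the Markovian bias, even though the noiseless trajectory may oscillate many times within $\tau$ steps.

In the lemmas and proofs of this section we take $x^*=0$. Put $\xi(x,z)=\nabla F(x,z)-\nabla f(x)$ and $\xi^k=\xi(x^k,Z_k)$. The prediction of the noise $n$ mixing times ahead is affine in $x$:
$$\xi_n(x,z):=\mathbb E_z\,\xi(x,Z_{n\tau})=\Delta_n(z)x+b_n(z).$$
We also set $r=\mu/\delta\le1$ and $\theta=\tau\delta\sqrt{\gamma/\mu}$. Then
$$a\tau=\theta r/2,\qquad\gamma\tau^2\delta=\theta^2r,\qquad\gamma\tau\delta=2a\theta.\tag{5}$$
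Assumptions 1–4 are in force in Lemmas 2–5.

**Lemma 2.** *For all $n,m\ge0$ and all $x,z$,*
$$\|\Delta_n(z)\|\le2\cdot4^{-n}\delta,\qquad\|b_n(z)\|\le2\cdot4^{-n}\sigma,\tag{6}$$
$$\mathbb E_z\|\xi_n(x,Z_{m\tau})\|_P^2\lesssim4^{-n}\big(1+4^{-m}/r\big)\big(\delta\|x\|_M^2+\sigma^2\big).\tag{7}$$

*Proof.* The measure $\nu_z=\mathrm Q^{n\tau}(z,\cdot)-\pi$ satisfies $\|\nu_z\|_{\rm TV}\le2\cdot4^{-n}$, and $\xi_n(x,z)=\int\xi(x,\cdot)\,d\nu_z$. This gives (6).

As in Ibragimov's mixing inequality [8], Cauchy–Schwarz yields
$$\|\xi_n(x,z)\|_P^2\le2\cdot4^{-n}\int\|\xi(x,\cdot)\|_P^2\,d\big(\mathrm Q^{n\tau}(z,\cdot)+\pi\big).$$
Integrating over $z\sim\pi$ and applying Lemma 1, we get
$$\mathbb E_\pi\|\xi_n(x,Z)\|_P^2\lesssim4^{-n}(\delta\|x\|_M^2+\sigma^2).$$
By (6) and (4), replacing $\pi$ by $\mathrm Q^{m\tau}(z,\cdot)$ adds at most
$$2\cdot4^{-m}\sup_{z'}\|\xi_n(x,z')\|^2\lesssim4^{-m-n}(\delta^2\|x\|^2+\sigma^2)\lesssim\frac{4^{-m-n}}{r}(\delta\|x\|_M^2+\sigma^2).\qquad\square$$

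Next we describe how errors propagate. Define
$$K_0=0,\qquad K_1=I,\qquad K_{k+1}=((1+\beta)I-\gamma H)K_k-\beta K_{k-1}.$$
Induction on $k$ gives the classical expansion in Chebyshev polynomials of the second kind (see [6] for its use on changing networks):
$$x^k=u^k-\gamma\sum_{s=0}^{k-1}K_{k-s}\xi^s,\qquad u^k:=K_{k+1}x^0-\beta K_kx^{-1}.\tag{8}$$
We measure the initial condition by
$$R=\|x^{-1}-x^*\|_M+\gamma^{-1/2}\|x^0-x^{-1}\|.$$

**Lemma 3.** *For all $k\ge0$ and all $v$,*
$$\|K_k\|\le k,\qquad\|\gamma K_kv\|_M\lesssim\sqrt\gamma\,q^k\|v\|_P,\qquad\|u^k\|_M\lesssim q^kR.$$

*Proof.* Work on the eigenspace of an eigenvalue $\lambda$ of $H$. We have $4a^2\le\gamma\lambda\le1$ and $\frac12\le q<1$. Hence $2q\cos\phi=1+q^2-\gamma\lambda$ defines an angle $\phi\in(0,\pi/2)$, and
$$\sin^2\phi\ge1-\cos\phi=\frac{\gamma\lambda-a^2}{2q}\ge\frac38\gamma\lambda\ge a^2.$$
The recursion gives $K_k=q^{k-1}\sin(k\phi)/\sin\phi$. Therefore $|K_k|\le k$ and $\gamma\lambda K_k^2\lesssim q^{2k}$. Since $M=HP$, the first two claims follow.

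For the third, write $u^k=K_{k+1}(x^0-x^{-1})+(K_{k+1}-\beta K_k)x^{-1}$. The first term is covered by the second claim and $P\preceq I$. For the other term,
$$K_{k+1}-\beta K_k=q^k\Big(\cos k\phi+\frac{\cos\phi-q}{\sin\phi}\sin k\phi\Big).$$
Its modulus is at most $2q^k$, because $|\cos\phi-q|\le\max\{a,1-\cos\phi\}\le\sin\phi$. $\square$

To separate the iterate from the current state of the chain, we delete the most recent errors from (8). Let $n_s=\lfloor s/\tau\rfloor$, and for $0\le n\le n_s$ define the *forecast*
$$x^{s,n}=u^s-\gamma\sum_{0\le i<s-n\tau}K_{s-i}\xi^i.$$
It is $\mathcal F_{s-n\tau}$-measurable, and $x^{s,0}=x^s$.

We call numbers $w_0,\dots,w_k\ge\sigma/\sqrt\delta$ an *envelope up to time $k$* if
$$[\![x^s]\!]_M\le w_s\quad\text{and}\quad w_{s+1}\ge(1-a/2)w_s\qquad\text{for all }0\le s<k.$$

**Lemma 4.** *Let $\theta\le\frac12$, and let $w$ be an envelope up to time $k$. Then for $s<k$ and $n\le n_s$,*
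$$[\![x^s-x^{s,n}]\!]\lesssim\theta^2r\,(3/2)^n\,w_s/\sqrt\mu.$$

*Proof.* Let $s-n\tau\le i<s$. By (4) and $\delta\ge\mu$,
$$[\![\xi^i]\!]\le\delta[\![x^i]\!]+\sigma\lesssim\delta w_i/\sqrt\mu.$$
Moreover $w_i\le e^{an\tau}w_s\le e^{n/4}w_s$ by (5). There are $n\tau$ such indices $i$, and $\|K_{s-i}\|\le n\tau$ for each. Thus
$$[\![x^s-x^{s,n}]\!]\lesssim\gamma\tau^2\delta\,n^2e^{n/4}w_s/\sqrt\mu.$$
It remains to use (5) and $e^{1/4}<3/2$. $\square$

We can now bound the total effect of the noise. The proof applies a mixingale decomposition in the spirit of McLeish [13] along the forecasts.

**Lemma 5.** *Under the conditions of Lemma 4, $[\![x^k-u^k]\!]_M\lesssim\sqrt\theta\,w_k$.*

*Proof.* For $s<k$ and $0\le n<n_s$ define
$$\begin{aligned}
B^{s,n}&=\Delta_n(Z_{s-n\tau})\,(x^{s,n}-x^{s,n+1}),\\
D^{s,n}&=\xi_n(x^{s,n+1},Z_{s-n\tau})-\xi_{n+1}(x^{s,n+1},Z_{s-(n+1)\tau}).
\end{aligned}$$
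For $s<k$ let also $A^s=\xi_{n_s}(x^{s,n_s},Z_{s-n_s\tau})$. Telescoping gives
$$\xi^s=A^s+\sum_{n<n_s}(B^{s,n}+D^{s,n}).$$
We insert this into (8) and bound the three contributions with Lemma 3. Since $q\le(1-a/2)^2$, we have
$$q^{k-s}w_s\le(1-a/2)^{k-s}w_k.\tag{9}$$

*Bias.* By (6) and Lemma 4, $[\![B^{s,n}]\!]\lesssim(3/8)^n\theta^2\sqrt\mu\,w_s$. By (9), the total contribution of these terms is
$$\lesssim\theta^2\sqrt{\gamma\mu}\sum_{s<k}q^{k-s}w_s\lesssim\theta^2w_k.$$

*Initial distribution.* By (4) and Lemma 4, $[\![x^{s,n}]\!]\lesssim(3/2)^nw_s/\sqrt\mu$. So (6) gives $[\![A^s]\!]\lesssim(3/8)^{n_s}\delta w_s/\sqrt\mu$. Each value of $n_s$ occurs at most $\tau$ times, and the contribution of these terms is
$$\lesssim\tau\delta\sqrt{\gamma/\mu}\;w_k=\theta w_k.$$

*Fluctuations.* Let $m_0$ be the least positive integer with $4^{-m_0}\le r$. Then $2^{m_0}\le2/\sqrt r$. Fix $s$ and $n<n_s$, and put
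$$m=\min\{m_0,n_s-n\},\qquad y=x^{s,n+m}.$$
Lemma 4 gives
$$\sqrt\delta\,\big([\![x^s-y]\!]+[\![x^{s,n+1}-y]\!]\big)\lesssim\sqrt r\,(3/2)^{n+m}w_s\lesssim(3/2)^nw_s.\tag{10}$$
In particular $[\![y]\!]_M\lesssim(3/2)^nw_s$, because $M\preceq\delta I$.

By the Markov property, the second term of $D^{s,n}$ is the conditional expectation of the first given $\mathcal F_{s-(n+1)\tau}$. Hence
$$[\![D^{s,n}]\!]_P\le[\![\xi_n(x^{s,n+1},Z_{s-n\tau})]\!]_P\le[\![\xi_n(y,Z_{s-n\tau})]\!]_P+2\cdot4^{-n}\delta\,[\![x^{s,n+1}-y]\!].$$
Apply (7) conditionally on $\mathcal F_{s-(n+m)\tau}$, with respect to which $y$ is measurable. Together with (10) and $\sigma^2\le\delta w_s^2$, this yields
$$[\![D^{s,n}]\!]_P^2\lesssim(9/16)^n\,\delta w_s^2\,\big(1+4^{-(n_s-n)}/r\big).$$

Now fix $n$, and split the indices $(n+1)\tau\le s<k$ into residue classes modulo $\tau$. The vector $D^{s,n}$ is $\mathcal F_{s-n\tau}$-measurable and has mean zero given $\mathcal F_{s-(n+1)\tau}$. Within a class, these vectors are therefore martingale differences. Orthogonality within classes, Cauchy–Schwarz across classes and (9) give
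$$\Big[\!\!\Big[\gamma\sum_sK_{k-s}D^{s,n}\Big]\!\!\Big]_M^2\lesssim\gamma\tau\sum_sq^{2(k-s)}[\![D^{s,n}]\!]_P^2\lesssim\Big(\frac9{16}\Big)^n\gamma\tau\delta\Big(\frac1a+\frac\tau r\Big)w_k^2.$$
By (5), $\tau/r\le1/a$ and $\gamma\tau\delta/a=2\theta$. Taking square roots and summing over $n$, we get a contribution $\lesssim\sqrt\theta\,w_k$. $\square$

An induction now gives the convergence rate.

**Theorem 1.** *There is an absolute constant $c\in(0,\frac12]$ with the following property. Under Assumptions 1–4, if*
$$\gamma\le\min\Big\{\frac1L,\ \frac{c^2\mu}{\tau^2\delta^2}\Big\},$$
*then the iterates of Algorithm 1 satisfy, for all $N\ge0$,*
$$\frac\mu2\,\mathbb E\|x^N-x^*\|^2\le\mathbb E\|x^N-x^*\|_M^2\lesssim\exp\Big(-\frac{N\sqrt{\gamma\mu}}2\Big)R^2+\tau\sigma^2\sqrt{\frac\gamma\mu}.$$

*Proof.* The stepsize condition gives $\theta\le c$. By Lemmas 3 and 5, there is an absolute constant $C\ge1$ such that, for $\theta\le\frac12$ and every envelope up to time $k$,
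$$[\![x^k]\!]_M\le C(q^kR+\sqrt\theta\,w_k).$$
Take $c=1/(4C^2)$, and set
$$e_k=(1-a/2)^kR+\sigma\sqrt{\theta/\delta},\qquad w_k=2Ce_k+\sigma/\sqrt\delta.$$
Suppose that $[\![x^s]\!]_M\le2Ce_s$ for all $0\le s<k$, which is vacuous for $k=0$. Then $w$ is an envelope up to time $k$, and so
$$[\![x^k]\!]_M\le Ce_k+2C^2\sqrt\theta\,e_k\le2Ce_k.$$
Hence this bound holds for all $k$. Square it, and use (4) for the left inequality. $\square$

For comparison, the corresponding stepsize restriction in [19] is $\gamma\lesssim\mu^3/(\tau^2\delta^4)$.

**Corollary 1** (Restarts). *Let $E_0\ge2(f(x^0)-f(x^*))$. Algorithm 1 with restarts finds a point $x$ with $\mathbb E\|x-x^*\|^2\le\varepsilon$ in*
$$O\Big(\Big(\sqrt{\frac L\mu}+\frac{\tau\delta}\mu\Big)\log\Big(2+\frac{E_0}{\mu\varepsilon}\Big)+\frac{\tau\sigma^2}{\mu^2\varepsilon}\Big)\quad\text{oracle calls.}$$

*Proof.* By (4), $\|x^0-x^*\|_M^2\le E_0$. Put $E_j=2^{-j}E_0$, and let $C'$ be a large absolute constant. Stage $j\ge1$ starts with both initial points equal to the previous output. It uses the stepsize given by
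$$(\gamma_j\mu)^{-1/2}=C'\big(T+\tau\sigma^2/(\mu E_j)\big)$$
and runs for $\lceil C'(\gamma_j\mu)^{-1/2}\rceil$ steps. The matrix $M$ does not depend on $\gamma$, and Theorem 1 applies conditionally on the past. By induction, the output of stage $j$ satisfies $\mathbb E\|x-x^*\|_M^2\le E_j$. Stop as soon as $E_j\le\mu\varepsilon/2$ and sum the stage lengths. $\square$

## 4 Markov-varying networks

We now apply Theorem 1 to networks and show that the resulting bounds cannot be improved.

### 4.1 Problem formulation

There are $d$ agents. In round $k$ they communicate over an undirected graph with positive edge weights and Laplacian $W_k=W(Z_k)$. We call this an *$(L,\mu,\delta,\tau)$-network* if the following hold:

1. The chain satisfies Assumption 3.
2. The spectrum of $H=\mathbb E_\pi W$ on $\mathbf 1^\perp$ lies in $[\mu,L]$.
3. We have $\|W(z)-H\|\le\delta$ for all $z$, where $\delta\ge\mu$.

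Only the mean graph has to be connected. Our lower bounds concern this class. Further information, such as a spectral gap for every individual graph, may allow faster methods.

**Consensus.** Agent $i$ holds a number $v_i$. In each of $N$ rounds, it sends arbitrary messages to its current neighbors, and at the end it outputs $\hat x_i$. The protocol reaches *$\varepsilon$-consensus* if, for every $v$ with average $\bar v$,
$$\mathbb E\|\hat x-\bar v\mathbf 1\|^2\le\varepsilon\|v-\bar v\mathbf 1\|^2.$$
In the lower bound, the agents may share randomness and may know the whole sequence of graphs in advance.

**Decentralized optimization.** Agent $i$ holds a function $f_i$ on $\mathbb R^n$ or $\ell_2$, normalized to be $1$-smooth and $\kappa^{-1}$-strongly convex. Let $x^*$ minimize $f=\frac1d\sum_if_i$. An *$\varepsilon$-solution* is a family of outputs with
$$\frac1d\sum_i\mathbb E\|\hat x_i-x^*\|^2\le\varepsilon R_f^2,\qquad R_f^2=\|x^*\|^2+\kappa\big(f(0)-f(x^*)\big)+\frac\kappa d\sum_i\|\nabla f_i(0)\|^2.$$
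For this problem the lower bound uses the first-order model of [18, 10]. Each agent has a linear space of known vectors, initially $\{0\}$. It may add gradients of $f_i$ at known vectors, it receives the spaces of its neighbors in each round, and it outputs a known vector.

### 4.2 Setup

Both lower bounds use the same hard networks. Assume that $L,\delta\ge100\mu$.

**Topologies.** Fix integers $\ell,h\ge1$ and put $m=\ell(h+1)-1$. Take layers $V_0,\dots,V_m$ of sizes $d_j=2^{\lfloor j/\ell\rfloor}$. For $0\le i\le h$, let $\Gamma_i$ be the union of the $\ell$ layers of size $2^i$. Then $d=\ell(2^{h+1}-1)$.

For $1\le j\le m$, *link $j$* is the complete bipartite graph between $V_{j-1}$ and $V_j$, with edge weights $1/d_j$. Let $\Lambda_j$ be its Laplacian and let $\Lambda=\sum_j\Lambda_j$.

**Lemma 6.** *The spectrum of $\Lambda$ on $\mathbf 1^\perp$ lies in $[1/(12\ell^2),\,4]$.*

*Proof.* All weighted degrees lie in $[\frac12,2]$, so $\|\Lambda\|\le4$. A vector that is supported on one layer and sums to zero is an eigenvector. Its eigenvalue is the degree in that layer, which is at least $\frac12$.

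It remains to consider vectors $x\perp\mathbf 1$ that equal a constant $t_j$ on each $V_j$. For these, $x^\top\Lambda x=\sum_{j<m}d_j(t_{j+1}-t_j)^2$, and
$$\sqrt{d_i}\,|t_i-t_m|\le\sum_{j=i}^{m-1}2^{-\lfloor(j-i)/\ell\rfloor/2}\sqrt{d_j}\,|t_{j+1}-t_j|.$$
The convolution kernel has sum at most $\ell/(1-2^{-1/2})\le\sqrt{12}\,\ell$. By Young's inequality,
$$\|x\|^2\le\|x-t_m\mathbf 1\|^2\le12\ell^2\,x^\top\Lambda x.\qquad\square$$

The *static network* has $\ell=\lfloor\sqrt{\chi/48}\rfloor$ and $W_k=\frac L4\Lambda$ for all $k$. By Lemma 6 it is an $(L,\mu,\delta,\tau)$-network.

**Markovian stochasticity.** The *switching network* has $\ell=1$ and three states, with Laplacians
$$\frac\delta4\sum_{j\text{ odd}}\Lambda_j,\qquad\frac\delta4\sum_{j\text{ even}}\Lambda_j,\qquad0.$$
Their probabilities under $\pi$ are $p$, $p$ and $1-2p$, where $p=48\mu/\delta$. The initial state is drawn from $\pi$. Before each later round, the state is redrawn from $\pi$ with probability $\alpha=1-4^{-1/\tau}\le2/\tau$, and is kept otherwise.

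Assumption 3 holds because $(1-\alpha)^k=4^{-k/\tau}$. The mean Laplacian is $H=12\mu\Lambda$, whose spectrum on $\mathbf 1^\perp$ lies in $[\mu,48\mu]$. Both $W(z)$ and $H$ lie between $0$ and $\delta I$, so $\|W(z)-H\|\le\delta$. This is therefore also an $(L,\mu,\delta,\tau)$-network.

Let $J$ be the number of draws in the first $N$ rounds that produce one of the first two states. Then
$$\mathbb EJ\le2p(1+\alpha N)\le1+\frac{192\,\mu N}{\tau\delta}.\tag{11}$$

### 4.3 Results

For consensus we give the input to Algorithm 1 as an initial *velocity*. This avoids an extra logarithm of $\delta/\mu$. On a fixed graph it amounts to gossip with Chebyshev polynomials of the second kind (compare [1]). With $c$ from Theorem 1, the protocol uses $\nabla F(x,Z_k)=W_kx$ and
$$\gamma=\frac{c^2}{\mu T^2},\qquad x^{-1}=0,\qquad x^0=(1-\beta)v,\qquad\hat x=\frac{x^N}{1-\beta^{N+1}}.\tag{12}$$
Each agent stores two numbers and sends one number to each neighbor per round.

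**Theorem 2.**

*(i) Let $\varepsilon\le\frac12$. On every $(L,\mu,\delta,\tau)$-network, from any initial state of the chain, protocol (12) preserves the average exactly and reaches $\varepsilon$-consensus in $O(T\log\frac1\varepsilon)$ rounds.*

*(ii) Let $L,\delta\ge100\mu$ and $\varepsilon\le2^{-8}$. There is a stationary $(L,\mu,\delta,\tau)$-network on which every protocol needs $\Omega(T\log\frac1\varepsilon)$ rounds.*

*Proof.* (i) Since $\mathbf 1^\top W_k=0$, the average of $x^k$ is $(1-\beta^{k+1})\bar v$. So $\hat x$ has average $\bar v$.

Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$. The vectors $\Pi x^k$ follow Algorithm 1 on $\mathbf 1^\perp$, where Assumptions 1–4 hold with $x^*=0$ and $\sigma=0$. Since $1-\beta\le2a$,
$$R=\gamma^{-1/2}(1-\beta)\|\Pi v\|\le\sqrt\mu\,\|\Pi v\|.$$
Theorem 1 gives $\mathbb E\|\Pi x^N\|^2\lesssim e^{-aN}\|\Pi v\|^2$, with $a=c/(2T)$. For $N\ge1/a$, the denominator in (12) is at least $1-e^{-2}$. The claim follows.

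(ii) Take $h=\lceil\log_2\frac1\varepsilon\rceil-4\ge4$ and the two inputs $v=\pm\mathbf 1_{\Gamma_0}$. Their averages are $\pm\ell/d$, where $\ell/d\ge2^{-h-1}$, and $\|\Pi v\|^2\le\ell$.

Let $\mathcal E$ be the event that no time-respecting path leads from $\Gamma_0$ to $\Gamma_h$ within $N$ rounds. On $\mathcal E$, the outputs of the $\ell2^h$ agents of $\Gamma_h$ do not depend on the sign. Their total squared error, averaged over the sign, is then at least $\ell2^h(\ell/d)^2\ge\ell2^{-h-2}$. If $\mathbb P(\mathcal E)\ge\frac12$, one of the inputs has expected error at least $\ell2^{-h-3}>\varepsilon\ell$, and the protocol fails.

In the static network, $\mathcal E$ holds whenever $N\le\ell(h-1)$.

In the switching network, every connected component meets at most two layers. Between consecutive draws, the highest layer reached therefore increases by at most one, and it does not increase in the third state. So $J<h$ implies $\mathcal E$. If $N\le h\tau\delta/(768\mu)$, then (11) gives $\mathbb EJ\le1+h/4\le h/2$. By Markov's inequality, $\mathbb P(\mathcal E)\ge\frac12$.

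The larger of the two thresholds on $N$ is $\Omega(Th)$. $\square$

We pass to optimization by accelerated gradient tracking, as Li and Lin [11] do for deterministic mixing. Our averaging contracts only in mean square, so we give a full proof. The lower bound splits Nesterov's function [16] between distant agents, following [18].

**Theorem 3.**

*(i) Let $\varepsilon\le\frac12$. There is a first-order method that, on every $(L,\mu,\delta,\tau)$-network, finds an $\varepsilon$-solution with $O(\sqrt\kappa\log\frac1\varepsilon)$ gradient evaluations per agent and $O(\sqrt\kappa\,T\log\frac1\varepsilon)$ rounds.*

*(ii) Let $L,\delta\ge100\mu$, $\kappa\ge100$ and $\varepsilon\le\kappa^{-2}$. There are a stationary $(L,\mu,\delta,\tau)$-network and functions on $\ell_2$ for which every first-order method needs $\Omega(\sqrt\kappa\,T\log\frac1\varepsilon)$ rounds.*

*Proof.* (i) Bold letters denote families $\mathbf x=(x_1,\dots,x_d)$. We write $\bar x$ for the average, $\Pi\mathbf x=(x_i-\bar x)_i$, $\|\mathbf x\|^2=\frac1d\sum_i\|x_i\|^2$ and $\nabla\mathbf f(\mathbf x)=(\nabla f_i(x_i))_i$. A single vector is identified with the constant family.

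Let $\mathcal A\mathbf x$ be the output of protocol (12), run coordinatewise on fresh rounds with accuracy $\rho=10^{-3}$. By Theorem 2(i), one call takes $O(T)$ rounds and preserves the average. It also satisfies $\mathbb E\|\Pi\mathcal A\mathbf x\|^2\le\rho\|\Pi\mathbf x\|^2$ conditionally on the past.

Put $\eta=(2\kappa)^{-1/2}$, $\mathbf x^0=\mathbf y^0=0$ and $\mathbf s^0=\nabla\mathbf f(0)$. Each iteration makes three calls to $\mathcal A$:
$$\begin{aligned}
\mathbf x^{k+1}&=\mathcal A\mathbf y^k-\tfrac12\mathcal A\mathbf s^k,\\
\mathbf y^{k+1}&=\mathbf x^{k+1}+\tfrac{1-\eta}{1+\eta}\big(\mathbf x^{k+1}-\mathcal A\mathbf x^k\big),\\
\mathbf s^{k+1}&=\mathcal A\mathbf s^k+\nabla\mathbf f(\mathbf y^{k+1})-\nabla\mathbf f(\mathbf y^k).
\end{aligned}$$

*Descent of the averages.* By induction, $\bar s^k$ is the average of $\nabla\mathbf f(\mathbf y^k)$. It is thus the slope of the affine function
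$$\psi(x)=\frac1d\sum_i\big[f_i(y_i^k)+\langle\nabla f_i(y_i^k),x-y_i^k\rangle\big].$$
Also $\bar x^{k+1}=\bar y^k-\frac12\bar s^k$. The standard inequalities for smooth, convex and strongly convex functions [16] give
$$\begin{aligned}
f(\bar x^{k+1})&\le\psi(\bar y^k)-\tfrac38\|\bar s^k\|^2+\tfrac12\|\Pi\mathbf y^k\|^2,\\
\psi(\bar x^k)&\le f(\bar x^k)-\tfrac12\|\nabla\mathbf f(\mathbf y^k)-\nabla\mathbf f(\bar x^k)\|^2,\\
\psi(x^*)&\le f(x^*)-\tfrac1{2\kappa}\|\bar y^k-x^*\|^2.
\end{aligned}$$
The points $z^k=\bar y^k+(\bar y^k-\bar x^k)/\eta$ satisfy $z^{k+1}=(1-\eta)z^k+\eta\bar y^k-\eta\kappa\bar s^k$. Expanding the square and using the convexity of $\|\cdot\|^2$, we get
$$\frac{\|z^{k+1}-x^*\|^2}{2\kappa}\le\frac{(1-\eta)\|z^k-x^*\|^2+\eta\|\bar y^k-x^*\|^2}{2\kappa}+(1-\eta)\psi(\bar x^k)+\eta\psi(x^*)-\psi(\bar y^k)+\frac{\|\bar s^k\|^2}4.$$
Define
$$\begin{aligned}
\Phi_k&=\mathbb E\big[f(\bar x^k)-f(x^*)+\tfrac1{2\kappa}\|z^k-x^*\|^2\big],&G_k&=\mathbb E\|\nabla\mathbf f(\mathbf y^k)-\nabla\mathbf f(\bar x^k)\|^2,\\
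C_k&=\mathbb E\big[\|\Pi\mathbf x^k\|^2+\|\Pi\mathbf y^k\|^2\big],&S_k&=\mathbb E\|\Pi\mathbf s^k\|^2.
\end{aligned}$$
Since $1-\eta\ge\frac14$, the four inequalities combine into
$$\Phi_{k+1}\le(1-\eta)\Phi_k-\tfrac18G_k-\tfrac18\mathbb E\|\bar s^k\|^2+\tfrac12C_k.$$

*Disagreement.* Let $U_k=\mathbb E\|\Pi(\mathbf s^k-\nabla\mathbf f(\mathbf y^k)+\nabla\mathbf f(\bar x^k))\|^2$. By smoothness,
$$\|\nabla\mathbf f(\bar x^{k+1})-\nabla\mathbf f(\mathbf y^k)\|^2\le\tfrac14\|\bar s^k\|^2+\|\Pi\mathbf y^k\|^2.$$
The update rules and Cauchy–Schwarz then give
$$S_k\le2U_k+2G_k,\qquad C_{k+1}\le8\rho(C_k+S_k),\qquad U_{k+1}\le2\rho S_k+\tfrac12\mathbb E\|\bar s^k\|^2+2C_k.$$
Consequently, $\Psi_k=\Phi_k+2C_k+U_k/8$ satisfies
$$\begin{aligned}
\Psi_{k+1}&\le(1-\eta)\Phi_k+(\tfrac34+16\rho)C_k+34\rho(U_k+G_k)-\tfrac18G_k\\
&\le(1-\eta)\Phi_k+C_k+\tfrac1{16}U_k\le(1-\eta/2)\Psi_k.
\end{aligned}$$
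Finally, $\kappa\Psi_0\le R_f^2$ and $\mathbb E\|\mathbf x^k-x^*\|^2\le2\kappa\Psi_k$. So $O(\sqrt\kappa\log\frac1\varepsilon)$ iterations suffice.

(ii) Use the networks of Section 4.2 with $h=2$, so that $d=7\ell$. Let $\Gamma'$ consist of $\ell$ agents of $\Gamma_2$. Set $f_i(x)=\frac1{2\kappa}\|x\|^2+\frac{1-1/\kappa}4g_i(x)$, where
$$g_i(x)=\begin{cases}(x_1-1)^2+\sum_{j\ge1}(x_{2j}-x_{2j+1})^2,&i\in\Gamma_0,\\ \sum_{j\ge1}(x_{2j-1}-x_{2j})^2,&i\in\Gamma',\\0,&\text{otherwise.}\end{cases}$$
These functions are $1$-smooth and $\kappa^{-1}$-strongly convex. The minimizer of $f$ is $x_j^*=\varrho^j$, where $\varrho\in(0,1)$ solves $(1-\varrho)^2/\varrho=14/(\kappa-1)$. Hence
$$\ln(1/\varrho)\le(1-\varrho)/\sqrt\varrho\le4/\sqrt\kappa.$$
In particular $\|x^*\|^2\ge\varrho^2\ge\frac13$, and so $R_f^2\le\|x^*\|^2+\kappa/14\le\kappa\|x^*\|^2$.

Only agents of $\Gamma_0$ can create a new odd coordinate, and only agents of $\Gamma'$ a new even one. Every coordinate after the first requires the preceding one. Let $J'$ be the largest number of successive trips between $\Gamma_0$ and $\Gamma'$ that a time-respecting path can make in $N$ rounds. All outputs are then supported on the first $J'+1$ coordinates, so each has squared error at least $\varrho^{2(J'+1)}\|x^*\|^2$.

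For an $\varepsilon$-solution, Jensen's inequality gives $\varrho^{2(\mathbb EJ'+1)}\le\varepsilon\kappa\le\sqrt\varepsilon$. Therefore
$$\mathbb EJ'+1\ge\frac{\sqrt\kappa}{16}\ln\frac1\varepsilon\ge4.\tag{13}$$

In the static network $J'\le N/\ell$, and (13) gives $N=\Omega(\sqrt{\kappa\chi}\log\frac1\varepsilon)$.

In the switching network each trip uses links 1 and 2, which are never present together. Each trip thus contains a draw counted by $J$, so $J'\le J$. By (11) and (13), $N=\Omega(\sqrt\kappa\,\frac{\tau\delta}\mu\log\frac1\varepsilon)$.

Choosing the harder of the two networks completes the proof. $\square$
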